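# Extremal Polynomial Models for Real Log Canonical Thresholds at Non-singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of a statistical model is the least of the real log canonical thresholds at its realizable parameters. Under a linear independence condition, Kurumadani (2024b) showed that the threshold at a non-singular point of the set of realizable parameters is $r/2+(d_1-r)/(2m)$. Here $d_1$ is the codimension of that set, $r$ is the rank of the Fisher information matrix, and $m$ is an order of vanishing. Each such point bounds the learning coefficient from above.

We study how small these bounds can be for models that are polynomial of degree at most $M$ in each parameter separately, a class containing binomial mixtures and reduced rank regression. Wherever the formula applies, $m\le (r+1)!\,M^{r+1}$. This value is attained for all $1\le r<d_1$ such that $M(r+1)$ is even or $d_1=r+1$. For fixed $M$, the least value of the formula is asymptotic to $\log d_1/(2\log\log d_1)$. At points that remain non-singular over the complex numbers, whether or not the formula applies, the least threshold is exactly $(1+1/2+\cdots+1/d_1)/(2M)$. Both extremal families are built from Hankel determinants. Without either condition, a non-singular point of any codimension can have a threshold below $3/(2M)$.

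## 1 Introduction

Kurumadani (2024b) proposes to tighten upper bounds on the learning coefficient by searching for better non-singular points. We prove limits on what this search can yield for polynomial models, and we construct models that reach those limits.

### 1.1 Symbols and Assumptions

Let $p(x|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be a statistical model, and let $X$ follow the true distribution $q$. Put

$$f(x|\theta):=\log\frac{q(x)}{p(x|\theta)},\qquad K(\theta):=\mathbb E_X[f(X|\theta)],\qquad \Theta_*:=K^{-1}(0).$$

Throughout, $P$ is a point of $\Theta_*$ in the interior of $\Theta$. As in Kurumadani (2024b), $K$ and the $L^2$-valued function $f$ are analytic near $P$, expectations commute with derivatives, and the prior is positive on $\Theta_*$. We write $A\asymp B$ if $cB\le A\le CB$ near the point in question, for some constants $c,C>0$.

**Definition 1.1 (real log canonical threshold).** The *real log canonical threshold* at $P$ is

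$$\lambda_P:=\sup\{s>0\mid K^{-s}\text{ is integrable near }P\}.$$

Equivalently, the volume of $\{K\le\varepsilon\}$ in a small neighborhood of $P$ has order $\varepsilon^{\lambda_P}|\log\varepsilon|^{k-1}$ for an integer $k\ge1$, called the *multiplicity*. The *learning coefficient* $\lambda$ is the least threshold on $\Theta_*$ (Watanabe 2009).

We call $P$ *non-singular of codimension $d_1$* if, near $P$, the set $\Theta_*$ is a real analytic submanifold of codimension $d_1\ge1$.

**Definition 1.2 (partial degree).** A polynomial has *partial degree at most $M$* if its degree in each variable separately is at most $M$. A model has *partial degree at most $M$ at $P$* if

$$K(\theta)\asymp\|h(\theta)\|^2 \tag{1.1}$$

near $P$, where $h=(h_1,\dots,h_N)$ consists of real polynomials of partial degree at most $M$.

If $X$ takes finitely many values and $q>0$, then $K\asymp\sum_x(p(x|\theta)-q(x))^2$. In this setting, mixtures of $\mathrm{Bin}(M,\cdot)$ have partial degree at most $M$. Bayesian networks with hidden variables and untied conditional probabilities have partial degree at most $1$. So does reduced rank regression, with $h=BA-B_*A_*$.

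### 1.2 Known Bounds on Real Log Canonical Thresholds

At a non-singular point, $\lambda_P\le d_1/2$ (Watanabe 2009, Theorem 7.3). Under a condition recalled in Definition 2.1, Kurumadani (2024a,b) refined this to

$$\lambda_P=\frac r2+\frac{d_1-r}{2m}. \tag{1.2}$$

The quality of such bounds depends on the model. For deep linear networks, $\lambda$ is half the codimension of $\Theta_*$ (Pepin Lehalleur and Rimányi 2024). For three-layer neural networks, singular points can give much smaller values than (1.2) (Kurumadani 2026).

Lower bounds usually come from the complex threshold

$$c_P(h):=\sup\{s>0\mid \|h\|^{-2s}\text{ is integrable near }P\text{ in }\mathbb C^d\}.$$

We use three known facts.

**Theorem 1.1.** *Let $h$ be a non-zero polynomial map with $h(P)=0$.*

1. *(Saito 2007; for maps, Treisman 2026, Section 2.2.) If $h$ is real and (1.1) holds, then $2\lambda_P\ge c_P(h)$.*
2. *(Demailly and Kollár 2001, Proposition 2.2.) If $Y$ is a complex affine subspace through $P$ and $h|_Y\not\equiv0$, then $c_P(h)\ge c_P(h|_Y)$.*
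3. *(Demailly and Phạm 2014.) Let $P$ be an isolated zero of $h$ in $\mathbb C^n$. Let $e_k$ be the intersection multiplicity at $P$ of $k$ generic linear combinations of the $h_j$ and $n-k$ generic hyperplanes through $P$, so that $e_0=1$. Then*
$$c_P(h)\ge\sum_{k=1}^n\frac{e_{k-1}}{e_k}.$$

The $e_k$ are the mixed multiplicities of $h$. Demailly and Phạm express them as the Lelong numbers of $(dd^c\log\|h\|)^k$.

For partial degree at most $M$, the bound $c_P(h)\ge1/M$ is known (see Ambro 2014, Corollary 2.12). The inequality $c_P(h)\ge n/e_n^{1/n}$ of de Fernex, Ein and Mustaţă (2004), combined with Bézout's theorem, gives $n/(M\,(n!)^{1/n})$ at an isolated zero. This stays below $3/M$ for every $n$.

### 1.3 An Example Where Changing One Coefficient Lowers the Threshold

Let $Z_1,Z_2,Z_3$ be independent Bernoulli variables with means $1/2+\theta_i$. Suppose that only their sum is observed and that the true parameter is the origin $O$. Expanding the probability generating function shows that (1.1) holds with

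$$h=(\theta_1+\theta_2+\theta_3,\ \ \theta_1\theta_2+\theta_2\theta_3+\theta_1\theta_3,\ \ \theta_1\theta_2\theta_3).$$

Since $h_1^2-2h_2=\|\theta\|^2$, we have $K\asymp h_1^2+\|\theta\|^4$. Formula (1.2) applies with $(d_1,r,m)=(3,1,2)$ and gives $\lambda_O=1$.

Now change the coefficient of $\theta_1\theta_3$ to $4$, and rescale the last component. In the coordinates $y_0=\theta_1+\theta_2+\theta_3$, $y_1=\theta_3-\theta_1$, $y_2=\theta_1+\theta_3$, the new polynomials are

$$\begin{aligned}
D_1&=\theta_1+\theta_2+\theta_3=y_0,\\
D_2&=\theta_1\theta_2+\theta_2\theta_3+4\theta_1\theta_3=y_0y_2-y_1^2,\\
D_3&=4\theta_1\theta_2\theta_3=(y_0-y_2)(y_2^2-y_1^2).
\end{aligned}$$

By Lemma 3.1 below, both of the following maps come from models with the same three hidden variables.

- **(a)** The components of $h=(D_1,D_2,D_3)$ generate the ideal $(y_0,y_1^2,y_2^3)$. Hence $\lambda_O=\frac12(1+\frac12+\frac13)=\frac{11}{12}$.
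- **(b)** The components of $h=(D_1,D_2,y_1-D_3)$ generate $(y_0,\,y_1+y_2^3,\,y_2^6)$. Hence (1.2) applies with $(d_1,r,m)=(3,2,6)$.

Each parameter enters these models linearly, yet the order in (b) is $6=3!$.

### 1.4 Technique of Replacing Powers by Hankel Determinants

Fix distinct real numbers $t_1,\dots,t_n$ and define

$$y_j:=\sum_{i=1}^n t_i^{\,j}\theta_i\quad(j\ge0),\qquad D_k:=\det(y_{a+b})_{0\le a,b<k}\quad(1\le k\le n). \tag{1.3}$$

The forms $y_0,\dots,y_{n-1}$ are linear coordinates, because the Vandermonde matrix is invertible. Section 1.3 is the case $(t_1,t_2,t_3)=(-1,0,1)$. The Cauchy–Binet formula gives Heine's classical identity

$$D_k=\sum_{|S|=k}\ \prod_{\substack{i,j\in S\\ i<j}}(t_i-t_j)^2\ \prod_{i\in S}\theta_i. \tag{1.4}$$

Thus $D_k$ has partial degree $1$ in $\theta$. On the other hand, the anti-diagonal term of the determinant is $\pm y_{k-1}^k$. We will see that this term dominates when the orders of magnitude of the $y_j$ form a strictly convex sequence. The determinant then acts as a $k$-th power at no cost in partial degree.

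### 1.5 Why Do Factorials and Harmonic Sums Appear?

If all but $k$ parameters are treated as constants, Bézout's theorem bounds the multiplicity of an isolated zero by $k!\,M^k$. This multiplicity can be spread over $k$ directions, with orders $M,2M,\dots,kM$. The threshold is then a harmonic sum, as in (a). It can also be concentrated in one direction, which gives a factorial order, as in (b).

Our lower bounds are short applications of Bézout's theorem and Theorem 1.1. The main contribution is the construction of models attaining them. The factorial construction adapts the chain $z_1^M,\ z_1-z_2^M,\ z_2-z_3^M,\dots$ of Masser and Philippon (see Brownawell 1987). That chain has multiplicity $M^n$ in $n$ variables, and Hankel determinants supply the missing factor $n!$. The orders $1,2,\dots,n$ also occur in the infinitesimal Newton–Okounkov bodies of products of curves (Fulger and Lozovanu 2025). To our knowledge, the extremal thresholds below have not been determined before.

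## 2 Main Theorem

### 2.1 Two Classes of Non-singular Points

**Definition 2.1.** Let $1\le r<d_1$ and $m\ge2$. The point $P$ has *type $(d_1,r,m)$* if there are analytic local coordinates $(u,v,\tau)\in\mathbb R^r\times\mathbb R^{d_1-r}\times\mathbb R^{d-d_1}$, centered at $P$, with the following properties.

1. For every small $\tau$, the Taylor series of $f(X|0,v,\tau)$ in $v$ has no term of degree less than $m$ (a.s.).
2. Let $F_1(u)$ be the linear term of $f(X|u,0,0)$, and let $F_m(v)$ be the term of degree $m$ of $f(X|0,v,0)$. Then $F_1(u)+F_m(v)$ is a non-zero random variable whenever $(u,v)\ne0$.

Type $(d_1,d_1,1)$ is defined in the same way, with $v$ absent.

This is Assumption 1 of Kurumadani (2024b), with its alternative (3)(ii) holding in every direction. It is the hypothesis under which (1.2) is proved there. The coordinates $(u,v,\tau)$ are arbitrary, whereas partial degree always refers to the original parameters.

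**Lemma 2.1 (Characterization of the Type).** *If $P$ has type $(d_1,r,m)$, then in the coordinates above*

$$K\asymp\|u\|^2+\|v\|^{2m}. \tag{2.1}$$

*The converse holds when $X$ takes finitely many values and $q>0$.*

*Proof.* Give $u$ weight $m$ and $v$ weight $1$. By Kurumadani (2024b, Main Theorem 1), the expansion of $K$ in $(u,v)$ has no term of weight below $2m$, for any small $\tau$. At $\tau=0$, its part of weight $2m$ is $\frac12\mathbb E_X[(F_1+F_m)^2]$. By property 2, this part is positive on the compact set $\|u\|^2+\|v\|^{2m}=1$. It remains so for small $\tau$, and (2.1) follows.

For the converse, $K=\mathbb E_X[f+e^{-f}-1]\asymp\mathbb E_X[f^2]$. So (2.1) gives $\|f\|_{L^2}\asymp\|u\|+\|v\|^m$. Setting $u=0$ yields property 1. Property 2 follows because $s^{-m}f(X|s^mu,sv,0)\to F_1(u)+F_m(v)$ as $s\to0$. ∎

**Definition 2.2.** The point $P$ is *$\mathbb C$-non-singular of codimension $d_1$* if, near $P$, the set $\{\theta\in\mathbb C^d\mid h(\theta)=0\}$ is a complex submanifold of codimension $d_1$. Here $h$ is the map chosen in Definition 1.2.

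This condition concerns only the zero set, so the Jacobian of $h$ may be degenerate. Since the set is invariant under complex conjugation, such a point is also non-singular of codimension $d_1$ in $\Theta_*$.

### 2.2 Main Theorem

Fix an integer $M\ge1$ and put

$$\mu_r:=(r+1)!\,M^{r+1},\qquad \Psi_M(d_1):=\min_{1\le r\le d_1}\left\{\frac r2+\frac{d_1-r}{2\mu_r}\right\}.$$

Let $\ell_M(d_1)$ be the least value of $\lambda_P$ over all models of partial degree at most $M$ and all points of type $(d_1,r,m)$, with $r$ and $m$ arbitrary. It is the smallest value that (1.2) can return in codimension $d_1$.

**Main Theorem 1.**

1. *Suppose that the model has partial degree at most $M$ at $P$, and that $P$ has type $(d_1,r,m)$. Then*
$$m\le(r+1)!\,M^{r+1},\qquad\text{and hence}\qquad \lambda_P\ge\frac r2+\frac{d_1-r}{2\,(r+1)!\,M^{r+1}}.$$
2. *Let $1\le r<d_1$. If $M(r+1)$ is even or $d_1=r+1$, there is a model of partial degree at most $M$ whose only realizable parameter has type $(d_1,r,\mu_r)$. In the remaining cases, the same holds with $\mu_r$ replaced by $\bigl(1-\frac1{M(r+1)}\bigr)\mu_r$.*
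3. *We have $\ell_M(d_1)\ge\Psi_M(d_1)$. Equality holds if $M$ is even, or if the minimum defining $\Psi_M(d_1)$ is attained at an odd $r$. For every fixed $M$, as $d_1\to\infty$,*
$$\ell_M(d_1)=\Psi_M(d_1)+o(1)\sim\frac{\log d_1}{2\log\log d_1}.$$

**Main Theorem 2.**

1. *Suppose that the model has partial degree at most $M$ at $P$, and that $P$ is $\mathbb C$-non-singular of codimension $d_1$. Then*
$$\lambda_P\ge\frac1{2M}\left(1+\frac12+\cdots+\frac1{d_1}\right). \tag{2.2}$$
2. *For all $M,d_1\ge1$, there is such a model with $\Theta_*=\{P\}$ for which equality holds, with multiplicity $1$.*

**Remark 2.1.** In Section 1.3, model (a) attains (2.2), while model (b) and the original model attain the bound of Main Theorem 1. Table 1 compares the two minima for $M=1$. In each column the minimizing $r$ is odd, so $\ell_1=\Psi_1$. Neither lower bound holds on the other class of points.

**Table 1.** Least thresholds for $M=1$ (decimals rounded)

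| $d_1$ | $2$ | $3$ | $20$ | $200$ | $10^6$ |
|---|---|---|---|---|---|
| Points of type $(d_1,r,m)$ | $3/4$ | $1$ | $1.854$ | $2.635$ | $4.638$ |
| $\mathbb C$-non-singular points | $3/4$ | $11/12$ | $1.799$ | $2.939$ | $7.196$ |

**Remark 2.2.** The extremal models have a single realizable parameter, so their thresholds are their learning coefficients. Adding parameters on which the model does not depend gives examples with $\Theta_*$ of any dimension.

We prove the lower bounds in this section and construct the models in Section 3.

### 2.3 Proof of Main Theorem 1(1)

The following is a standard form of Bézout's theorem.

**Lemma 2.2.** *An isolated common zero of $k$ polynomials on $\mathbb C^k$ of partial degree at most $M$ has intersection multiplicity at most $k!\,M^k$.*

*Proof.* Perturb the coefficients slightly and generically, keeping the degree bound. The total multiplicity of the zeros near the given point is preserved. The perturbed polynomials define generic divisors of multidegree $(M,\dots,M)$ on $(\mathbb P^1)^k$. Such divisors meet transversally in exactly $k!\,M^k$ points. ∎

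**Proof of Main Theorem 1(1).** We may assume $r<d_1$. By (1.1) and Lemma 2.1, $\|h\|\asymp\|u\|+\|v\|^m$.

Choose $r+1$ of the original parameters with respect to which the Jacobian of $(u,v_1)$ is invertible at $P$. Fix the other parameters at their values at $P$, and call the resulting affine subspace $Y$. Then $(u,v_1)$ are local coordinates on $Y$, and $\|v\|=O(\|u\|+|v_1|)$ there. Therefore

$$\|h\|\asymp\|u\|+|v_1|^m\quad\text{on }Y. \tag{2.3}$$

In particular, $\partial h/\partial u$ has rank $r$ at $P$. After renumbering, $(h_1,\dots,h_r,v_1)$ are also local coordinates on $Y$.

Let $\gamma(s)\in Y$ be the point with $h_1=\cdots=h_r=0$ and $v_1=s$. At the point of $Y$ with $u=0$ and $v_1=s$, we have $h=O(|s|^m)$. That point therefore lies within $O(|s|^m)$ of $\gamma(s)$, and so $h(\gamma(s))=O(|s|^m)$. By (2.3), we also have $\|h(\gamma(s))\|\ge c|s|^m$. Hence some component, say $h_{r+1}$, vanishes to order exactly $m$ along $\gamma$.

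The coordinates extend holomorphically. On the complexification of $Y$, the local ring at $P$ modulo $(h_1,\dots,h_{r+1})$ is thus $\mathbb C\{s\}/(s^m)$. So $P$ is an isolated zero of these $r+1$ polynomials, of multiplicity $m$. Lemma 2.2 gives $m\le\mu_r$, and (1.2) gives the bound on $\lambda_P$. ∎

### 2.4 Proof of Main Theorem 2(1)

**Lemma 2.3.** *Let $a_1,\dots,a_n>0$ and $b_1\ge\cdots\ge b_n>0$. If $a_1\cdots a_k\ge b_1\cdots b_k$ for every $k$, then $\sum_k a_k\ge\sum_k b_k$.*

*Proof.* Put $b_{n+1}=0$. By $x-1\ge\log x$ and summation by parts,

$$\sum_{k=1}^n(a_k-b_k)\ge\sum_{k=1}^n b_k\log\frac{a_k}{b_k}=\sum_{k=1}^n(b_k-b_{k+1})\log\frac{a_1\cdots a_k}{b_1\cdots b_k}\ge0.\qquad∎$$

**Proof of Main Theorem 2(1).** Translate $P$ to the origin, which preserves partial degrees, and put $n=d_1$. The tangent space of the complex zero set has a complement spanned by $n$ coordinate vectors. Call this complement $Y=\mathbb C^n$. The origin is an isolated zero of $h|_Y$. Let $e_k$ be the mixed multiplicities of $h|_Y$. By Theorem 1.1,

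$$2\lambda_P\ge c_P(h)\ge c_P(h|_Y)\ge\sum_{k=1}^n\frac{e_{k-1}}{e_k}. \tag{2.4}$$

The origin is also an isolated zero of $h$ on each coordinate subspace $\mathbb C^k\subset Y$. So $k$ generic linear combinations of the $h_j$ have an isolated zero at the origin of $\mathbb C^k$. By Lemma 2.2, its multiplicity is at most $k!\,M^k$. Intersection multiplicity is upper semicontinuous, so replacing the coordinate hyperplanes by generic ones cannot increase it. Hence $e_k\le k!\,M^k$.

Now apply Lemma 2.3 with $a_k=e_{k-1}/e_k$ and $b_k=1/(kM)$, noting that $a_1\cdots a_k=1/e_k$. Together with (2.4), this gives (2.2). ∎

## 3 Construction of Models to Attain the Bounds

In this section $n=d=d_1$, and $y_j$ and $D_k$ are as in (1.3).

### 3.1 Realization by Hidden Binomial Variables

**Lemma 3.1.** *Let $h_1,\dots,h_N$ be real polynomials of partial degree at most $M$ that vanish at $0$. Let $Z_i\sim\mathrm{Bin}(M,\frac12+\theta_i)$ be independent, with $\theta\in[-\frac12,\frac12]^n$. There is a fixed conditional distribution of a finite-valued $X$ given $Z$ such that $q:=p(\cdot|0)$ is positive and $K\asymp\|h\|^2$ on the whole cube.*

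*Proof.* The functions $\theta\mapsto\Pr_\theta(Z=z)$ form the Bernstein basis of the polynomials of partial degree at most $M$. So $h_j(\theta)=\mathbb E_\theta[\psi_j(Z)]$ for some functions $\psi_j$. Choose $B>\max_{j,z}|\psi_j(z)|$. Let $X\in\{\pm1,\dots,\pm N\}$ satisfy

$$\Pr(X=\pm j\mid Z=z)=\frac1{2N}\left(1\pm\frac{\psi_j(z)}B\right).$$

Then $p(\pm j|\theta)=(1\pm h_j(\theta)/B)/(2N)$, the distribution $q$ is uniform, and

$$K=-\frac1{2N}\sum_{j=1}^N\log\left(1-\frac{h_j^2}{B^2}\right)\asymp\|h\|^2.\qquad∎$$

It therefore suffices to construct the map $h$.

### 3.2 Proof of Main Theorem 2(2)

**Lemma 3.2 (Dominance of the Anti-diagonal).** *Let $w_0,w_1,\dots$ be a convex sequence, and give $y_i$ the weight $w_i$. Suppose that $j\ge1$ and $w_{j-1}+w_{j+1}>2w_j$. Then, in the Leibniz expansion of $D_{j+1}$, every term other than $\pm y_j^{j+1}$ has weight greater than $(j+1)w_j$.*

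*Proof.* Choose $\beta$ with $w_j-w_{j-1}<\beta<w_{j+1}-w_j$. By convexity, $w_i\ge w_j+\beta(i-j)$, with equality only for $i=j$. For any permutation $\sigma$ of $\{0,\dots,j\}$, we have $\sum_a(a+\sigma(a)-j)=0$. Hence

$$\sum_{a=0}^j w_{a+\sigma(a)}\ge(j+1)w_j,$$

with equality only if $\sigma(a)=j-a$ for all $a$. ∎

**Proof of Main Theorem 2(2).** Take

$$h=(D_1^M,\dots,D_n^M).$$

By (1.4), $h$ has partial degree at most $M$. If $\theta\in\mathbb C^n$ has exactly $k\ge1$ non-zero entries, then exactly one term of $D_k$ in (1.4) is non-zero. So the origin is the only complex zero of $h$, and it is $\mathbb C$-non-singular of codimension $n$.

Put $\delta:=\max_{1\le k\le n}|y_{k-1}|^k$ and assume $\delta\le1$. For $j<n$, we have $|y_j|\le\delta^{1/(j+1)}$. For $n\le j\le 2n-2$, the form $y_j$ is a linear combination of $y_0,\dots,y_{n-1}$, so

$$|y_j|\le C\delta^{1/n}\le C\delta^{1/(j+1)}.$$

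The sequence $w_j=1/(j+1)$ is strictly convex, and $D_1=y_0$. Lemma 3.2 therefore gives

$$D_k=\pm y_{k-1}^k+o(\delta)\qquad(1\le k\le n,\ \ \delta\to0).$$

Thus $\max_k|D_k|\asymp\delta$ and $K\asymp\delta^{2M}$. In the coordinates $y_0,\dots,y_{n-1}$, the set $\{\delta^{2M}\le\varepsilon\}$ is a box with half-widths $\varepsilon^{1/(2kM)}$, $1\le k\le n$. Its volume is a constant times $\varepsilon^{\sum_k1/(2kM)}$. This gives equality in (2.2), with multiplicity $1$. ∎

**Remark 3.1.** The two halves of the proof also determine a complex invariant. Among all systems of partial degree at most $M$ with an isolated zero in $\mathbb C^n$, the least log canonical threshold at that zero is $\frac1M\sum_{k=1}^n\frac1k$. Minima of this kind underlie the higher codimensional alpha invariants of Zhu (2020).

### 3.3 Proof of Main Theorem 1(2)

Let $1\le r<n$, and put $L:=\{\theta\in\mathbb R^n\mid y_0=\cdots=y_{r-1}=0\}$.

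**Lemma 3.3.** *Every real form of degree $\nu\le M(r+1)$ agrees on $L$ with a real form of degree $\nu$ and partial degree at most $M$.*

*Proof.* Consider a monomial $\theta^a$ of degree $\nu$ with $a_i>M$ for some $i$. The set $T=\{j\mid a_j\ge M\}$ has at most $r$ elements, since otherwise $\nu>M(r+1)$. So $\pi(t):=\prod_{j\in T\setminus\{i\}}(t-t_j)$ has degree less than $r$, and $\sum_j\pi(t_j)\theta_j$ vanishes on $L$. That is,

$$\theta_i=-\frac1{\pi(t_i)}\sum_{j\notin T}\pi(t_j)\theta_j\quad\text{on }L.$$

Substitute this for one factor $\theta_i$ of the monomial. In every resulting monomial, the excess $\sum_j\max(a_j-M,0)$ is smaller by one. Repeating the step proves the lemma. ∎

**Proof of Main Theorem 1(2).** Put $\nu=M(r+1)$ if this number is even or $n=r+1$. Otherwise put $\nu=M(r+1)-1$. In every case $\nu\ge2$.

If $\nu$ is even, apply Lemma 3.3 to $\|\theta\|^\nu$. If $\nu$ is odd, then $L$ is a line with coordinate $y_r$, and we apply the lemma to $y_r^\nu$. We obtain a form $G$ of degree $\nu$ and partial degree at most $M$ that has no zero on $L\setminus\{0\}$. Define

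$$u_j:=y_{j-1}-D_{j+1}^M\quad(1\le j<r),\qquad u_r:=y_{r-1}-G,$$

$$h:=(u_1,\dots,u_r,\ y_0^M).$$

This map has partial degree at most $M$.

**(a) The origin is the only real zero.** Suppose that $h=0$. Then $y_0=0$. If $y_0=\cdots=y_{j-1}=0$ with $1\le j<r$, then $D_{j+1}=\pm y_j^{j+1}$, so $u_j=0$ forces $y_j=0$. Hence $\theta\in L$. Finally, $u_r=0$ gives $G=0$, so $\theta=0$.

**(b) The size of $y_0$ on $\{u=0\}$.** Put $v=(y_r,\dots,y_{n-1})$. The linear part of $u_j$ is $y_{j-1}$, so $(u,v)$ are analytic local coordinates. Define integers $w_j$ by

$$w_j=1\quad(j\ge r),\qquad w_{r-1}=\nu,\qquad w_{j-1}=M(j+1)\,w_j\quad(1\le j<r).$$

Then $w_0=\nu\,r!\,M^{r-1}$. We have $w_{j-1}\ge2w_j$ for $1\le j\le r$. So the sequence is convex, and strictly convex at these indices. We claim that

$$|y_0|\asymp\|v\|^{w_0}\quad\text{on }\{u=0\}. \tag{3.1}$$

Substitute $v=s\omega$, where $\|\omega\|=1$, and $y_j=s^{w_j}\eta_j$ for $0\le j<r$. Every $y_j$ becomes a polynomial in $(s,\eta,\omega)$ divisible by $s^{w_j}$. This includes the indices $j\ge n$, because those $y_j$ are linear combinations of $y_0,\dots,y_{n-1}$.

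Let $\theta_\omega\ne0$ be the point of $L$ with $v=\omega$. Since $w_j\ge2$ for $j<r$, the difference $\theta-s\theta_\omega$ is divisible by $s^2$. Lemma 3.2 and the homogeneity of $G$ now give

$$\begin{aligned}
s^{-w_{j-1}}u_j&=\eta_{j-1}\pm\eta_j^{M(j+1)}+sR_j\qquad(1\le j<r),\\
s^{-\nu}u_r&=\eta_{r-1}-G(\theta_\omega)+sR_r,
\end{aligned} \tag{3.2}$$

where the $R_j$ are polynomials in $(s,\eta,\omega)$.

Set the right-hand sides of (3.2) equal to zero. At $s=0$, this system is triangular and its Jacobian determinant in $\eta$ is $1$. All entries of its solution are non-zero, because $G(\theta_\omega)\ne0$. By the implicit function theorem and compactness of the sphere, for all small $s$ and all $\omega$ there is a solution with $c\le|\eta_j|\le C$.

The corresponding point tends to the origin as $s\to0$, and its coordinates are $(u,v)=(0,s\omega)$. At this point $|y_0|=s^{w_0}|\eta_0|$ for $s>0$. This proves (3.1).

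**(c) The type.** We have $y_0(u,v)=y_0(0,v)+O(\|u\|)$. By (3.1),

$$\|h\|\asymp\|u\|+\|v\|^{m},\qquad m=Mw_0=\nu\,r!\,M^r.$$

By Lemmas 3.1 and 2.1, the resulting model has type $(n,r,m)$ at the origin. The two choices of $\nu$ give the two values of $m$ in the statement. ∎

### 3.4 Proof of Main Theorem 1(3)

Part (1) gives $\ell_M(n)\ge\Psi_M(n)$. For $n=1$, equality is attained by $h=\theta_1$. Let $n\ge2$, and let $r$ attain the minimum defining $\Psi_M(n)$. Then $r<n$, since $r=n-1$ gives a smaller value than $r=n$. If $M(r+1)$ is even, part (2) gives equality.

In general, put $\phi=(n-r)/\mu_r$. Comparing $r$ with $r+1$ gives

$$\phi\le1+\frac{n-r-1}{\mu_{r+1}}\le1+\frac\phi2,$$

so $\phi\le2$. By part (2),

$$\ell_M(n)-\Psi_M(n)\le\frac{\phi}{2\,(M(r+1)-1)}\le\frac1r. \tag{3.3}$$

Moreover, $n\le r+2\mu_r\le3\mu_r$. For fixed $M$ we have $\log\mu_k\sim k\log k$, and hence

$$2\Psi_M(n)\ge r\ge(1-o(1))\frac{\log n}{\log\log n}.$$

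In particular, the right-hand side of (3.3) tends to zero. Conversely, the least $k$ with $\mu_k\ge n$ satisfies $k\sim\log n/\log\log n$, and $2\Psi_M(n)\le k+1$. ∎

## 4 Example

Both lower bounds tend to infinity with $d_1$. The following examples show that this growth depends on the hypotheses on $P$.

### 4.1 Non-singular Points with Bounded Thresholds

**Example 4.1.** For all $M,d_1\ge1$, consider all models of partial degree at most $M$ and all their non-singular points of codimension $d_1$. Then

$$\frac1{2M}\le\inf\lambda_P<\frac3{2M}.$$

*Proof.* The lower bound follows from Theorem 1.1(1) and the bound $c_P(h)\ge1/M$ recalled in Section 1.2. For $d_1\le2$, the upper bound follows from Main Theorem 2(2).

Let $n=d_1\ge3$. On $L=\{y_0=0\}$, consider the quadratic form

$$(2n-3)\sum_{i<n}\theta_i^2-2\theta_n^2.$$

By Lemma 3.3 with $r=M=1$, it is the restriction of a quadratic form $Q$ of partial degree at most $1$. Take

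$$h=\bigl(y_0^M,\ Q^M,\ (\theta_1\cdots\theta_n)^M\bigr).$$

Suppose that $\theta\in L$ has a zero entry. Then $\theta_n^2\le(n-2)\sum_{i<n}\theta_i^2$. This is trivial if $\theta_n=0$, and otherwise it follows from the Cauchy–Schwarz inequality. Hence $Q(\theta)\ge\sum_{i<n}\theta_i^2$. So the origin is the only real zero of $h$, and it is non-singular of codimension $n$.

In the coordinates $\theta_1,\dots,\theta_{n-1}$, the form $Q|_L$ has eigenvalues $2n-3$ and $-1$. It is non-degenerate and indefinite. So there is a real point $\xi\ne0$ at which $y_0=Q=0$ and the differentials $dy_0,dQ$ are independent. In a fixed ball around $\xi$, the set

$$\{|y_0|\le s^{n-1},\ |Q|\le s^{n-2}\}$$

has volume at least $cs^{2n-3}$ for small $s>0$. Multiply this set by $s$. The image shrinks to the origin and has volume at least $cs^{3n-3}$. On it, $y_0$, $Q$ and $\theta_1\cdots\theta_n$ are all $O(s^n)$, so $K=O(s^{2Mn})$. Therefore

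$$\lambda_O\le\frac{3n-3}{2Mn}<\frac3{2M}.\qquad∎$$

### 4.2 Singular Points

**Example 4.2.** For every $d_1\ge1$, there are models of partial degree $1$ with $\lambda_P=d_1/2$ at every non-singular point and with $\lambda$ arbitrarily close to $1/2$.

*Proof.* Let $d>d_1$ and $k=d-d_1+1$. Let $h$ consist of all products of $k$ distinct parameters, on a small cube around the origin. Then $\Theta_*$ is the union of the coordinate subspaces of codimension $d_1$. Its non-singular points are those with exactly $d_1$ zero entries. Near such a point, $K$ is comparable to the sum of the squares of those entries, so $\lambda_P=d_1/2$.

At the origin, $K=O(\|\theta\|^{2k})$. Hence $1/2\le\lambda\le d/(2k)$, and the right-hand side tends to $1/2$ as $d\to\infty$. ∎

**Remark 4.1.** The Main Theorems therefore limit the upper bounds obtainable from the two classes of non-singular points. They bound $\lambda$ itself from below when it is attained at a point of one of these classes.

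## 5 Conclusion

For models of partial degree at most $M$, with $M$ fixed, the least threshold at a non-singular point of codimension $d_1$ has three different orders of growth.

- At $\mathbb C$-non-singular points, it is exactly $(1+1/2+\cdots+1/d_1)/(2M)$.
- At points where formula (1.2) applies, it is $\Psi_M(d_1)+o(1)$, which is asymptotic to $\log d_1/(2\log\log d_1)$.
- At arbitrary non-singular points, it lies between $1/(2M)$ and $3/(2M)$.

Two values remain undetermined. When $M(r+1)$ is odd and $d_1\ge r+2$, we know the largest order $m$ only up to the factor $1-1/(M(r+1))$. We also do not know the exact infimum in Example 4.1.
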